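# Data Overlap Determines When Local Computation Helps in Heterogeneous Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of communication are needed to minimize a smooth convex loss when each machine samples from its own distribution and local computation is plentiful. We fix the distributions and take the worst case over the loss. The answer is governed by the mass of the pooled data that a machine under-represents by a factor larger than the number of rounds. We give (i) an accelerated local method whose guarantee depends on this mass, with no assumption on gradient or Hessian similarity, and (ii) a lower bound for every tuple of distributions and every randomized first-order algorithm. For any two equally represented populations the bounds match, up to a universal constant and an additive logarithm. For any fixed number of machines they show that (iii) the rate of Accelerated Minibatch SGD can be beaten if and only if the pooled distribution is absolutely continuous with respect to some machine's distribution.

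## 1 Introduction

Federated methods spend local computation in order to save communication. When all machines sample from one distribution, enough local computation makes communication almost unnecessary. When the distributions are unrelated, it is of no use in the worst case [2]. Real data lies between these extremes. What property of the data decides how much communication can be saved?

Woodworth, Patel and Srebro [20] approached this question through the disagreement between local gradients, measured at the optimum ($\zeta_*$) or everywhere ($\bar\zeta$). They showed that Accelerated Minibatch SGD, which needs about $\epsilon^{-1/2}$ rounds for accuracy $\epsilon$, is optimal when $\zeta_*$ is large. They asked what can be done for moderately heterogeneous data. Patel et al. [15] then showed that it remains optimal even when $\zeta_*=0$, and that a finite $\bar\zeta$ forces quadratic objectives to share a Hessian. They concluded that better models of heterogeneity are needed. The leading candidate is a bound $\tau$ on the difference between local Hessians [11, 16, 18], which replaces the smoothness constant by $\tau$ but leaves the exponent of $\epsilon$ unchanged.

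All three measures can be large for distributions that overlap heavily. In the experiment of [20], for example, each machine draws part of its data from a common mixture and the rest from its own task. Such distributions are a constant apart in total variation, so $\tau$ can be comparable to the smoothness, and $\zeta_*$ can be arbitrarily large.

If density ratios are bounded, one can exploit overlap by using a local objective as a mirror map, as in statistical preconditioning [10, 18]. The theory of relative smoothness [4, 13] then gives linear convergence. But density ratios are unbounded even for two shifted Gaussians. Moreover, methods based on relative smoothness cannot in general be accelerated [9]. Can one exploit the data that overlaps and still accelerate on the data that does not? How much overlap is enough?

We answer both questions. Let $\delta(\gamma)$ be the mass of the pooled distribution that the best machine fails to cover when its own distribution is multiplied by $\gamma$. Roughly, the optimal error after $R$ rounds is

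$$\delta(R)\cdot\frac{HB^2}{R^2},$$

where $HB^2/R^2$ is the error of Accelerated Minibatch SGD with large batches. Depending on the distributions, the optimal number of rounds can be $\epsilon^{-1/2}$, $\epsilon^{-1/3}$, $e^{\Theta(\sqrt{\log(1/\epsilon)})}$ or $\log(1/\epsilon)$. The lower bounds of [2, 15, 20] choose both the loss and the distributions. Ours holds for whichever distributions are given.

## 2 Setup

Machine $m\in[M]$ has a distribution $\mathcal D^m$, and $\mathcal D=\frac1M\sum_m\mathcal D^m$ is the pooled distribution. We minimize

$$F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad F_m(x)=\mathbb E_{z\sim\mathcal D^m}f(x;z),\qquad x\in\mathbb R^d .$$

Every $f(\cdot;z)$ is convex and $H$-smooth. We consider two cases.

- In the **convex case**, $F$ has a minimizer with $\|x^*\|\le B$, and we write $\bar\epsilon=\epsilon/(HB^2)\le 1/2$.
- In the **strongly convex case**, each $F_m$ is $\lambda$-strongly convex, $F(0)-F^*\le\Delta$, and $\epsilon\le\Delta/2$.

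An algorithm runs for $R$ rounds. In each round every machine makes $K$ adaptive oracle queries, and then the machines may share everything they know. The **exact oracle** of machine $m$ returns $\nabla F_m(x)$. The **sample oracle**, as in [20], returns $\nabla f(x;z)$ for a fresh $z\sim\mathcal D^m$, with variance at most $\sigma^2$. Algorithms may be randomized and may depend on the distributions, but not on the loss.

For fixed distributions, let $R^*(\epsilon)$ be the least $R$ for which some algorithm with the exact oracle and some finite $K$ guarantees $\mathbb EF(\hat x)-F^*\le\epsilon$, for every loss in every dimension.

**Measuring overlap.** Let $\ell_m=d\mathcal D^m/d\mathcal D$. For $\gamma\ge1$, the *coverage gap* of machine $m$ is

$$\delta_m(\gamma)=\mathbb E_{z\sim\mathcal D}\big[1-\gamma\ell_m(z)\big]_+=\max_A\big\{\mathcal D(A)-\gamma\mathcal D^m(A)\big\}. \tag{1}$$

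This is the $E_\gamma$, or hockey-stick, divergence. It is continuous and nonincreasing in $\gamma$, and $\delta_m(1)$ is the total variation distance.

For $q\in\{1/M,2/M,\dots,1\}$, let $\delta_{(q)}(\gamma)$ be the $(qM)$-th smallest of the $\delta_m(\gamma)$. Define

$$\rho_q(v)=\min\{\gamma\ge1:\ \delta_{(q)}(\gamma)\le v\gamma^2\},\qquad \mathcal R_q(\bar\epsilon)=\sum_{j=0}^{\lceil\log_2(1/\bar\epsilon)\rceil}\rho_q(2^{-j}). \tag{2}$$

We write $\delta,\rho,\mathcal R$ for $q=1/M$, which corresponds to the best machine. The quantity $\rho(v)$ will be the cost in rounds of halving the error at level $vHB^2$. By definition, $\rho_q$ is nonincreasing and

$$\rho_q(v)=1\ \text{ for } v\ge1,\qquad \rho_q(v/a)\le\sqrt a\,\rho_q(v)\ \text{ for } a\ge1. \tag{3}$$

In particular, $\mathcal R_q(\bar\epsilon)=O(\bar\epsilon^{-1/2})$ for all distributions.

We write $D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. The letters $c,C$ denote positive universal constants that may change from line to line.

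## 3 Accelerated local preconditioning

The algorithm runs in epochs. An epoch has a starting point $x_0$, a scale $\mu\le H$ and a ridge $\omega\in\{0,\mu\}$.

1. Set $\gamma=\rho_q(\mu/H)$, $T=1+\lceil320\gamma/q\rceil$ and $x_{-1}=x_0$.
2. Draw a *leader* uniformly from the machines with $\delta_m(\gamma)H\le\mu\gamma^2$. There are at least $qM$ of them. Let $h$ be the leader's local objective.
3. For $t=0,\dots,T-1$, the machines spend one round estimating $g_t=\nabla F(x_t)+\omega x_t$, with $g_{-1}=g_0$. The leader spends a second round running SGD on
$$\Phi_t(x)=\langle2g_t-g_{t-1},x\rangle+3\gamma D_h(x,x_t)+4\mu\gamma^2\|x-2x_t+x_{t-1}\|^2+16\mu\gamma\|x-x_t\|^2 \tag{4}$$
and broadcasts the result as $x_{t+1}$.
4. Return a uniformly random point of $x_1,\dots,x_{T-1}$.

The first epoch starts at $0$. In the convex case, epoch $j=0,1,\dots$ uses $\mu=\omega=H2^{-j}$. In the strongly convex case, every epoch uses $\mu=\lambda$ and $\omega=0$. The method needs the coverage gaps but never evaluates a density ratio.

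**Theorem 1.** *For any distributions, any $q$ and either oracle, the algorithm attains $\mathbb EF(\hat x)-F^*\le\epsilon$ with*

$$R\le\frac Cq\,\mathcal R_q(\bar\epsilon)\quad\text{in the convex case},\qquad R\le\frac Cq\,\rho_q\Big(\frac\lambda H\Big)\log\frac{H\Delta}{\lambda\epsilon}\quad\text{in the strongly convex case}.$$

*It suffices to take, respectively,*

$$K\ge \frac{C\log(1/\bar\epsilon)}{\bar\epsilon^{3}}\Big(1+\frac{\sigma^2B^2}{\epsilon^2}\Big),\qquad K\ge C\frac{H^3}{\lambda^3}\log\frac{2H}\lambda\Big(1+\frac{\sigma^2}{\lambda\epsilon}\Big).$$

The proof is in Appendix A. With $q=1$ the bound has no explicit dependence on $M$.

The analysis splits $F$ into a covered part, whose curvature is dominated by $\gamma h$, and an uncovered part, which is $\delta_m(\gamma)H$-smooth. The covered part calls for a mirror step from the current point, while the uncovered part calls for Nesterov's extrapolation. The algorithm sees only their sum, so it cannot treat them separately.

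Nesting one method inside the other is too slow. For two machines, mirror descent with a proximal term $\mu'$ has condition number $O(\gamma+\delta(\gamma)H/\mu')$. An accelerated outer loop [12] multiplies this by $\sqrt{\mu'B^2/\epsilon}$, which leaves the extra factor $\sqrt\gamma$ shown in Table 1.

Step (4) avoids this loss by extrapolating the gradient while keeping the query at the current point. Its ingredients are known: the local subproblem of DANE [18], the optimistic gradient [14, 17], and Hessian-driven damping [3], here with the leader's Hessian. Our bound on the covered part is the relative Lipschitz inequality of [8], and the decreasing ridge follows [1]. The new point is that a single update controls both parts.

| Method | Rounds, convex case |
|---|---|
| Accelerated Minibatch SGD [20] | $\sqrt{1/\bar\epsilon}$ |
| Hessian similarity [11], with $\tau\le\delta(1)H$ | $1+\sqrt{\delta(1)/\bar\epsilon}$ |
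| Mirror descent [13] inside Catalyst [12] | $\min_\gamma\{\gamma+\sqrt{\gamma\,\delta(\gamma)/\bar\epsilon}\}$ |
| **Theorems 1 and 2 (upper and lower bound)** | $\min_\gamma\{\gamma+\sqrt{\delta(\gamma)/\bar\epsilon}\}$ |

*Table 1: Guarantees for two machines and large $K$, with logarithms omitted.*

## 4 A lower bound for every choice of distributions

Could another algorithm exploit a feature of the distributions that the coverage gap misses? The next theorem limits any such gain. Let $k\le M$ be the number of distinct distributions among $\mathcal D^1,\dots,\mathcal D^M$.

**Theorem 2.** *Fix any distributions. In the convex case, suppose*

$$R\le\frac1k\Big(c\,\mathcal R(\bar\epsilon)-C\log\frac1{\bar\epsilon}\Big).$$

*In the strongly convex case, suppose $\rho(\lambda/H)\ge C$, $\Delta\ge C\epsilon$ and*

$$R\le\frac ck\,\rho\Big(\frac\lambda H\Big)\log\frac\Delta\epsilon .$$

*Then for every $K$ there is a dimension $d=O(\log2K)$ in which every randomized algorithm with the exact oracle has $\mathbb EF(\hat x)-F^*>\epsilon$ on some loss.*

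*The same holds for the sample oracle, with $\sigma^2=O(\sqrt K\log2K)$, after appending to each sample an independent Gaussian vector whose law is the same on all machines. Here $O(\cdot)$ hides dependence on everything except $K$.*

Appending the Gaussian vector changes no density ratio. Since $\sqrt K\log 2K=o(K)$, Theorems 1 and 2 apply to the same stochastic problems once $K$ is large.

The proof, in Appendix B, starts from a chain of links $\psi(s-t)$ between consecutive coordinates $s$ and $t$, as in [2, 20]. There, a machine stops at the first link it does not hold. With overlapping distributions this fails, because every machine may hold every link.

We therefore place each link on a set of samples that one machine sees $n$ times too rarely. We then add to all samples a weak convex *mask* that cancels what this machine would learn. A simple mask is $\psi(s+t)$, since $\psi(s-t)+\psi(s+t)$ has no derivative in $t$ at $t=0$. Our mask is a version of this that withstands random queries. If $\psi$ has bounded slope, each mask absorbs only an $O(1/n)$ fraction of the force along the chain. So $n$ links cost only a constant factor in the error.

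The loss has to be non-quadratic. Suppose $\mathcal D^m\ge\alpha\mathcal D$ for all $m$, and the local objectives are quadratics with positive definite Hessians $A_m$ and mean $A$. Then $A^{-1}\preceq\frac1M\sum_mA_m^{-1}\preceq A^{-1}/\alpha$, so preconditioned conjugate gradients needs $O(\alpha^{-1/2}\log(1/\bar\epsilon))$ rounds. For general losses, Theorem 2 can force $\alpha^{-1}\log(1/\bar\epsilon)$. This is a distributed counterpart of the lower bound of Dragomir et al. [9].

## 5 Accelerated Minibatch SGD is optimal exactly when every machine has a blind spot

We state the consequences for the convex case.

**Corollary 1.** *For all distributions,*

$$\frac1k\Big(c\,\mathcal R(\bar\epsilon)-C\log\frac1{\bar\epsilon}\Big)\le R^*(\epsilon)\le CM\,\mathcal R(\bar\epsilon).$$

*If half of the machines have one distribution and half have another, then regardless of $M$,*

$$c\,\mathcal R(\bar\epsilon)-C\log\frac1{\bar\epsilon}\le R^*(\epsilon)\le C\,\mathcal R(\bar\epsilon).$$

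The additive logarithm is needed: identical distributions have $\mathcal R\asymp\log(1/\bar\epsilon)$ but require only one round.

Say that machine $m$ has a *blind spot* if $\mathcal D^m(A)=0<\mathcal D(A)$ for some set $A$.

**Corollary 2.** *Fix any distributions and let $\epsilon\to0$. If every machine has a blind spot, then $R^*(\epsilon)=\Theta(\bar\epsilon^{-1/2})$. Otherwise $R^*(\epsilon)=o(\bar\epsilon^{-1/2})$.*

Table 2 shows the range of behavior. In every row the total variation distance is bounded away from zero, so in the worst case over losses, Hessian similarity gives only $\bar\epsilon^{-1/2}$.

| Two populations | $\delta(\gamma)$ | $R^*(\epsilon)$ as $\epsilon\to0$ |
|---|---|---|
| Disjoint supports | $1/2$ | $\Theta(\bar\epsilon^{-1/2})$ |
| Densities $2z$ and $2(1-z)$ on $[0,1]$ | $1/(4\gamma)$ | $\Theta(\bar\epsilon^{-1/3})$ |
| Unit Gaussians with means $s$ apart | $e^{-(1+o(1))\log^2\gamma/(2s^2)}$ | $e^{(1+o(1))s\sqrt{2\log(1/\bar\epsilon)}}$ |
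| Disjoint except for a shared fraction $\alpha\le c$ | $\frac12[1-\alpha\gamma]_+$ | $\Theta(\alpha^{-1}\log(1/\bar\epsilon))$ |

*Table 2: Optimal numbers of rounds.*

The last row is the two-population version of the sampling scheme in the experiment of [20], and of the data-sharing remedy proposed in [22]. Its upper bound holds for any number of distinct machines, provided $\mathcal D^m\ge\alpha\mathcal D$ for all $m$.

## 6 Discussion

When local computation is plentiful, heterogeneity is costly only through examples that a machine almost never sees. Two distributions can be far apart in total variation and still permit linear convergence on every smooth convex loss.

The result has three limitations.

- **Many distinct distributions.** The bounds in Corollary 1 can differ by a factor $kM$. We do not know the sharp dependence on $M$ for a given tuple.
- **Local work.** We optimize the number of rounds. The required $K$ is polynomial but not statistically optimal, and the finer trade-off with noise, studied for identical machines in [19], remains open here.
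- **Access to samples.** The lower bound does not cover algorithms that observe $z$ and reweight it by a known density ratio, or sample gradients with little noise.

## References

[1] Z. Allen-Zhu, E. Hazan. Optimal black-box reductions between optimization objectives. NeurIPS 2016.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[3] F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl., 2002.

[4] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Math. Oper. Res., 2017.

[5] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

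[7] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] M. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. ITCS 2021.

[9] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program., 2022.

[10] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML 2020.

[11] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS 2022.

[12] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS 2015.

[13] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.

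[14] Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim., 2020.

[15] K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. Stich, Z. Cheng, N. Joshi, N. Srebro. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. COLT 2024.

[16] K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[17] L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes, 1980.

[18] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML 2014.

[19] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT 2021.

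[20] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS 2020.

[21] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[22] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, V. Chandra. Federated learning with non-IID data. arXiv:1806.00582, 2018.

## A Proof of Theorem 1

We use the three-point identity

$$\langle\nabla\phi(y)-\nabla\phi(x),w-y\rangle=D_\phi(w,x)-D_\phi(w,y)-D_\phi(y,x). \tag{5}$$

We also use $D_\phi(x,y)\ge\|\nabla\phi(x)-\nabla\phi(y)\|^2/(2L)$ for convex $L$-smooth $\phi$ [7, Theorem 2.1.5]. Progress is measured by

$$W(x)=\langle\nabla F(x),x-x^*\rangle=F(x)-F^*+D_F(x^*,x),\qquad U_\mu(x)=W(x)+\mu\|x-x^*\|^2 .$$

### A.1 One epoch

**Lemma 1.** *Suppose that either $\omega=\mu$, or $\omega=0$ and $F$ is $\mu$-strongly convex. Suppose also that the residuals $e_t=\nabla\Phi_t(x_{t+1})$ satisfy*

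$$\mathbb E\|e_t\|^2\le\mu^2\gamma^2\,\mathbb E\|x_{t+1}-x_t\|^2+\eta^2. \tag{6}$$

*Then the output $x^+$ of the epoch satisfies*

$$\mathbb EU_\mu(x^+)\le\tfrac14U_\mu(x_0)+\tfrac52\omega\|x^*\|^2+9\eta^2/\mu .$$

*Proof.* Let $m$ be the leader. Split $\tilde F=F+\frac\omega2\|\cdot\|^2$ as $F_a+F_b$, where

$$F_a=\mathbb E_{\mathcal D}\big[\min\{1,\gamma\ell_m\}f\big],\qquad F_b=\mathbb E_{\mathcal D}\big[[1-\gamma\ell_m]_+f\big]+\tfrac\omega2\|\cdot\|^2 .$$

Both parts are convex. So is $\gamma h-F_a$, which gives $D_{F_a}\le\gamma D_h$. The smoothness of $F_b$ is at most $\delta_m(\gamma)H+\omega\le2\mu\gamma^2$.

Write $v_t=x_t-x_{t-1}$, $y_t=x_t-x^*$, $a_t=D_{F_a}(x_t,x_{t-1})$ and $b_t=D_{F_b}(x_t,x_{t-1})$. Then $v_0=0$, $a_0=b_0=0$ and $b_T\le\mu\gamma^2\|v_T\|^2$. Set

$$A=\sum_{t=1}^Ta_t,\qquad V=\sum_{t=1}^T\|v_t\|^2,\qquad Z=\|v_T\|^2+\sum_{t=0}^{T-1}\|v_{t+1}-v_t\|^2,\qquad \beta=\tfrac\omega2\|x^*\|^2 .$$

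Sums without limits run over $t=0,\dots,T-1$. By (4),

$$e_t=(2g_t-g_{t-1})+3\gamma\big(\nabla h(x_{t+1})-\nabla h(x_t)\big)+8\mu\gamma^2(v_{t+1}-v_t)+32\mu\gamma\,v_{t+1}. \tag{7}$$

**The extrapolation term.** By (5), $\langle\nabla F_a(x_t)-\nabla F_a(x_{t-1}),v_{t+1}\rangle\ge-a_{t+1}-a_t$. For $p=\nabla F_b(x_t)-\nabla F_b(x_{t-1})$,

$$\langle p,v_{t+1}\rangle=b_t+D_{F_b}(x_{t-1},x_t)+\langle p,v_{t+1}-v_t\rangle\ge b_t+\frac{\|p\|^2}{4\mu\gamma^2}+\langle p,v_{t+1}-v_t\rangle .$$

Completing the square and adding the two bounds gives

$$\langle g_t-g_{t-1},v_{t+1}\rangle\ge b_t-a_t-a_{t+1}-\mu\gamma^2\|v_{t+1}-v_t\|^2. \tag{8}$$

**Pairing (7) with $v_{t+1}$.** We have $\langle g_t,v_{t+1}\rangle=\tilde F(x_{t+1})-\tilde F(x_t)-a_{t+1}-b_{t+1}$. Adding (8) and summing, the $b_t$ telescope, so

$$\sum\langle2g_t-g_{t-1},v_{t+1}\rangle\ge\tilde F(x_T)-\tilde F(x_0)-3A-\mu\gamma^2Z .$$

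The second term of (7) contributes at least $3\gamma\sum D_h(x_{t+1},x_t)\ge3A$. The last two contribute exactly $4\mu\gamma^2Z$ and $32\mu\gamma V$. Also $\tilde F(x_T)\ge F^*$ and $\tilde F(x_0)-F^*\le U_\mu(x_0)+2\beta$. Hence

$$\sum\langle e_t,v_{t+1}\rangle\ge-U_\mu(x_0)-2\beta+3\mu\gamma^2Z+32\mu\gamma V. \tag{9}$$

**Pairing (7) with $y_{t+1}$.** Summation by parts gives

$$\sum\langle2g_t-g_{t-1},y_{t+1}\rangle=\sum_{t=1}^T\langle g_t,y_t\rangle-\langle g_T-g_{T-1},y_T\rangle+\sum\langle g_t-g_{t-1},v_{t+1}\rangle .$$

By (5) and $\tilde F(x^*)-\tilde F(x_T)\le\beta$,

$$-\langle g_T-g_{T-1},y_T\rangle\ge-D_{\tilde F}(x^*,x_T)-a_T-b_T\ge-\langle g_T,y_T\rangle-\beta-a_T-b_T .$$

Together with (8), the first term of (7) therefore contributes at least $\sum_{t=1}^{T-1}\langle g_t,y_t\rangle-\beta-3A-\mu\gamma^2Z$. By (5), the second term telescopes to at least $3A-3\gamma D_h(x^*,x_0)$. For the last two terms,

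$$\sum\langle v_{t+1}-v_t,y_{t+1}\rangle=\langle v_T,y_T\rangle-\sum\langle v_t,v_{t+1}\rangle\ge\langle v_T,y_T\rangle-V,$$

and $\sum\langle v_{t+1},y_{t+1}\rangle\ge\frac12(\|y_T\|^2-\|y_0\|^2)$. Thus

$$\begin{aligned}\sum\langle e_t,y_{t+1}\rangle\ge{}&\sum_{t=1}^{T-1}\langle g_t,y_t\rangle-\beta-\mu\gamma^2Z-3\gamma D_h(x^*,x_0)\\&+8\mu\gamma^2\big(\langle v_T,y_T\rangle-V\big)+16\mu\gamma\big(\|y_T\|^2-\|y_0\|^2\big).\end{aligned} \tag{10}$$

**Combination.** Add $\gamma$ times (9) to (10). The coefficient of $Z$ is at least $2\mu\gamma^3$, and

$$2\mu\gamma^3\|v_T\|^2+8\mu\gamma^2\langle v_T,y_T\rangle+8\mu\gamma\|y_T\|^2=2\mu\gamma\|\gamma v_T+2y_T\|^2\ge0 .$$

We obtain

$$\sum_{t=1}^{T-1}\langle g_t,y_t\rangle+24\mu\gamma^2V+8\mu\gamma\|y_T\|^2\le\gamma\big(17U_\mu(x_0)+3D_h(x^*,x_0)+3\beta\big)+\sum\langle e_t,\gamma v_{t+1}+y_{t+1}\rangle .$$

We now use three facts.

- $\langle g_t,y_t\rangle\ge\frac12U_\mu(x_t)-\beta$. For $\omega=0$ this is strong convexity. For $\omega=\mu$ it follows from $2\langle x_t,y_t\rangle\ge\|y_t\|^2-\|x^*\|^2$.
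- $\langle e_t,\gamma v_{t+1}+y_{t+1}\rangle\le\frac2\mu\|e_t\|^2+\frac{\mu\gamma^2}4\|v_{t+1}\|^2+\frac\mu4\|y_{t+1}\|^2$.
- $\mathbb ED_h(x^*,x_0)\le D_F(x^*,x_0)/q\le U_\mu(x_0)/q$, because the leader is uniform on at least $qM$ machines.

Take expectations and apply (6). The terms in $V$ and $\|y_T\|^2$ are absorbed by the left side, leaving

$$\frac14\sum_{t=1}^{T-1}\mathbb EU_\mu(x_t)\le\frac{20\gamma}qU_\mu(x_0)+(T-1+3\gamma)\beta+\frac{2T\eta^2}\mu .$$

Divide by $(T-1)/4$ and use $T-1\ge320\gamma/q$. ∎

### A.2 Solving the local subproblem

**Lemma 2.** *Let $\kappa=1+H/\mu$. Condition (6) can be met with $K=C\kappa\log\kappa\,(1+\kappa^2\sigma^2/\eta^2)$.*

*Proof.* Estimate each $\nabla F_m(x_t)$ from $K$ queries, and let $\hat\Phi_t$ be (4) with these estimates in its linear terms. The constant vector $\nabla\Phi_t-\nabla\hat\Phi_t$ has root mean square norm at most $6\gamma\sigma/\sqrt K$.

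The function $\hat\Phi_t$ is $\nu$-strongly convex with $\nu=8\mu\gamma^2+32\mu\gamma$. It is $L$-smooth with $L=\nu+3\gamma H\le\kappa\nu$. Let $w$ be its minimizer. Starting from $x_t$, run $n$ steps of SGD with stepsize $1/L$ and batch size $b$. Each step multiplies the mean squared distance to $w$ by at most $1-1/\kappa$ and adds at most $9\gamma^2\sigma^2/(bL^2)$. Hence

$$\mathbb E\|x_{t+1}-w\|^2\le e^{-n/\kappa}\,\mathbb E\|x_t-w\|^2+\frac{9\kappa\gamma^2\sigma^2}{bL^2}.$$

Now use $\|x_t-w\|^2\le2\|v_{t+1}\|^2+2\|x_{t+1}-w\|^2$ and $\|\nabla\hat\Phi_t(x_{t+1})\|\le L\|x_{t+1}-w\|$. When $e^{-n/\kappa}\le1/4$, these give

$$\mathbb E\|e_t\|^2\le8L^2e^{-n/\kappa}\,\mathbb E\|v_{t+1}\|^2+\frac{36\kappa\gamma^2\sigma^2}b+\frac{72\gamma^2\sigma^2}K .$$

We have $L\le40\kappa\mu\gamma^2$, and $\gamma^2\le\kappa$ by (3). So $n=\lceil C\kappa\log\kappa\rceil$, $b=1+\lceil108\kappa^2\sigma^2/\eta^2\rceil$ and $K\ge nb$ suffice. ∎

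### A.3 Completing the proof

**Convex case.** Let $\mu_j=H2^{-j}$, and let $\mathcal U_j$ be the expectation of $U_{\mu_j}$ at the start of epoch $j$. Then $\mathcal U_0\le2HB^2$. Take $\eta=\mu_jB/3$. Since $U_{\mu/2}\le U_\mu$, Lemma 1 gives

$$\mathcal U_{j+1}\le\tfrac14\mathcal U_j+\tfrac72\mu_jB^2,$$

so $\mathcal U_j\le14\mu_jB^2$ by induction. After $\lceil\log_2(1/\bar\epsilon)\rceil+4$ epochs the expected error is at most $\epsilon$.

Epoch $j$ takes at most $C\rho_q(2^{-j})/q$ rounds, and by (3) these sum to at most $C\mathcal R_q(\bar\epsilon)/q$. Every epoch has $\mu_j\ge\epsilon/(16B^2)$, so Lemma 2 gives the stated $K$.

**Strongly convex case.** Here $U_\lambda(0)\le2W(0)\le4\Delta\sqrt{H/\lambda}$. With $\eta^2=\lambda\epsilon/24$, Lemma 1 bounds the error after $j$ epochs by $4^{-j}U_\lambda(0)+\epsilon/2$. Each epoch takes at most $C\rho_q(\lambda/H)/q$ rounds, and Lemma 2 again gives $K$. ∎

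## B Proof of Theorem 2

We hide random directions as in [21], and handle unbounded queries with a squashing map as in [6].

### B.1 The mask

Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

- $\psi$ is convex, vanishes on $(-\infty,4]$, and has slope $1$ on $[5,\infty)$.
- $\theta$ vanishes on $[-1,1]$, equals $t$ for $|t|\ge2$, and satisfies $|\theta(t)|\le|t|$.
- $\varphi$ is convex, vanishes on $(-\infty,1]$, has $\varphi''\ge1$ on $[2,7]$, and is affine on $[8,\infty)$.
- For $n\ge3$, $h_n$ is even, equals $t^2/2$ on $[-2,2]$, and has $0\le h_n''\le1$. Moreover $h_n''=0$ on $[3,n]$ and $h_n''=1$ on $[n+1,\infty)$.

Let $E(s,t)=\psi(s-\theta(t))-\psi(s-t)$, let $C_0$ bound the norm of its Hessian, and put

$$\chi_n(s,t)=E(s,t)+C_0\varphi(s)+C_0\big(h_n(t)-t^2/2\big).$$

This function is Lipschitz, and its Hessian is bounded by a universal constant.

**Lemma 3.**

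*(a) The function $\chi_n(s,t)+C_0t^2/2$ is convex. Its gradient $(\alpha_n,\beta_n)$ at $(n+5,n)$ lies in $[0,C]^2$.*

*(b) If $|t|<1$, then $\psi(s-t)+\chi_n(s,t)=\psi(s)+C_0\varphi(s)$. If also $|s|<1$, then $\psi(s-t)=\chi_n(s,t)=0$.*

*Proof.* The function $E$ vanishes for $|t|\ge2$. For $|t|\le2$, it vanishes when $s\le2$ and equals $t-\theta(t)$ when $s\ge7$. Hence

$$\nabla^2E\succeq-C_0\,\mathrm{diag}\big(\mathbf 1_{[2,7]}(s),\mathbf 1_{[-2,2]}(t)\big),$$

and adding $C_0\varphi(s)+C_0h_n(t)$ makes it convex. The gradient at $(n+5,n)$ is $C_0(\varphi'(8),h_n'(3))$. Part (b) follows by substitution. ∎

Fix a universal integer $n_*\ge5$ with $n_*\ge2\beta_n$ for all $n$.

### B.2 The loss

The chain has $N$ links with integer levels $n_*\le n_1\le\dots\le n_N$. Set $n_0=n_1$. Let $m_1,m_2,\dots$ cycle through machines representing the $k$ distinct distributions. Link $i$ uses a set $A_i$ with

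$$p_i=\mathcal D(A_i)>0,\qquad \vartheta_i=\mathcal D^{m_i}(A_i)/p_i\le1/n_i .$$

By (1) and (2),

$$\text{if } n_i<\rho(v),\text{ then such a set exists with } p_i>vn_i^2 . \tag{11}$$

Let $S_i=\sum_{j>i}1/n_j$. Define, backwards from $i=N$,

$$t_N^*=5,\qquad w_i=t_i^*/n_i,\qquad t_{i-1}^*=t_i^*+5w_i .$$

Then $5\le t_i^*\le5e^{5S_i}$. Given a ridge $\lambda_0>0$ and scales $a_i>0$, set $c_{N+1}=\epsilon$ and define $c_N,\dots,c_0$ by

$$c_i(1-\beta_{n_i}\vartheta_i)=c_{i+1}(1+\alpha_{n_{i+1}}\vartheta_{i+1})+\lambda_0a_i^2t_i^*, \tag{12}$$

where the terms containing $\vartheta_0$ or $\vartheta_{N+1}$ are zero. The $c_i$ are nonincreasing in $i$. Our choices will satisfy $\lambda_0a_i^2t_i^*\le c_{i+1}/n_i$, so

$$c_i\le(1+C/n_i)\,c_{i+1},\qquad \epsilon\le c_i\le\epsilon\,e^{C(S_i+1)}. \tag{13}$$

Write $x=(x_0,\dots,x_N)$ with blocks $x_i\in\mathbb R^{d_0}$, and let $u_0,\dots,u_N$ be independent uniform unit vectors. Fix a smooth $\zeta$ with $0\le\zeta'\le1$ that equals $r$ for $r\le1$ and is constant for $r\ge2$. For a large radius $\Lambda$, let $\pi(y)=\Lambda\zeta(\|y\|/\Lambda)\,y/\|y\|$. This map is the identity for $\|y\|\le\Lambda$, is $1$-Lipschitz, has $\|\pi\|\le2\Lambda$, and has second derivative of norm at most $C/\Lambda$.

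With $t_i=\langle u_i,\pi(x_i)\rangle/a_i$, the loss is

$$\begin{aligned}f(x;z)={}&-c_0t_0+\epsilon\,\psi(t_N)+\frac{\lambda_0}2\|x\|^2\\&+\sum_{i=1}^Nc_iw_i\left[\frac{\mathbf 1_{A_i}(z)}{p_i}\,\psi\Big(\frac{t_{i-1}-t_i}{w_i}\Big)+\vartheta_i\,\chi_{n_i}\Big(\frac{t_{i-1}}{w_i},\frac{t_i}{w_i}\Big)+\frac{C_0\vartheta_i\|x_i\|^2}{2w_i^2a_i^2}\right].\end{aligned}$$

**Convexity and smoothness.** Collect the terms that depend on $t$ into a Lipschitz function $G_z(t)$. By Lemma 3(a), $\nabla^2G_z\succeq-\mathrm{diag}(C_0c_i\vartheta_i/w_i)$, where the entry for $i=0$ is zero. Since $\|\nabla t_i\|\le1/a_i$, the terms in $\|x_i\|^2$ compensate for this negative curvature.

Apart from the ridge, the only other part of $\nabla^2f$ is $\sum_i\partial_iG_z\,\nabla^2t_i$. Its norm is at most $\lambda_0/2$ when $\Lambda$ is large, independently of $d_0$. So every $f(\cdot;z)$ is $(\lambda_0/2)$-strongly convex, and the same argument applies with the term $\epsilon\psi(t_N)$ removed.

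Each block appears in at most two links, so the smoothness of $f(\cdot;z)$ is at most

$$C\max_{1\le i\le N}\frac{c_i}{p_iw_i\min\{a_{i-1},a_i\}^2}+\frac{C\epsilon}{a_N^2}+2\lambda_0. \tag{14}$$

**The minimizer.** Let $x_i^*=a_it_i^*u_i$ and take $\Lambda>\|x^*\|$. Under $\mathcal D$, the factor $\mathbf 1_{A_i}/p_i$ averages to $1$. At $x^*$ every $\psi$ has argument $5$, and $\chi_{n_i}$ has argument $(n_i+5,n_i)$. Thus (12) says exactly that $\nabla F(x^*)=0$. By convexity,

$$F(0)-F^*\le-\langle\nabla F(0),x^*\rangle=c_0t_0^* .$$

**The gap.** We claim that, for large $\Lambda$,

$$|t_N(x)|<1\quad\Longrightarrow\quad F(x)-F^*\ge3\epsilon. \tag{15}$$

If $\|x\|>\Lambda$, this follows from strong convexity. Otherwise $\pi$ acts as the identity on the blocks of $x$. Since $F-\epsilon\psi(t_N)$ is convex and $\psi(5)\le1$,

$$F(x)-F^*=D_F(x,x^*)\ge\epsilon D_\psi(t_N,5)=\epsilon\big(5-t_N-\psi(5)\big)\ge3\epsilon .$$

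### B.3 Each round reveals at most $k$ directions

**Lemma 4.** *If $Rk\le N$, there is $d_0=O(\log2K)$ for which every algorithm with the exact oracle has $F(\hat x)-F^*\ge3\epsilon$ with probability at least $3/4$.*

*Proof.* Put $w_{N+1}=1$, and call $x$ *quiet at $i$* if $|t_i(x)|<\min\{w_i,w_{i+1}\}$. Let $F_m^{<j}$ be $F_m$ with $t_j,\dots,t_N$ replaced by $0$. It depends only on $u_0,\dots,u_{j-1}$.

Suppose $\mathcal D^m=\mathcal D^{m_j}$. Then $\mathbf 1_{A_j}/p_j$ averages to $\vartheta_j$ on machine $m$. By Lemma 3(b), $F_m=F_m^{<j}$ near every point that is quiet at $j,\dots,N$.

Consider an idealized run. In round $r$, machine $m$ is answered using $F_m^{<j}$, where $j$ is the index with $(r-1)k<j\le rk$ and $\mathcal D^{m_j}=\mathcal D^m$. By induction, its queries in this round depend only on the random seed and $u_0,\dots,u_{j-1}$. The output is independent of $u_N$.

For a fixed $y\neq0$ and a uniform unit vector $u$, we have $\Pr(|\langle u,y\rangle|\ge s\|y\|)\le2e^{-d_0s^2/2}$ [5]. Since $\|\pi\|\le2\Lambda$, we can apply a union bound over at most $(MKR+1)N$ events. For some $d_0=O(\log2K)$, with probability at least $3/4$, every query is quiet at its indices $j,\dots,N$ and the output is quiet at $N$. On this event the real and idealized runs coincide, and (15) applies. ∎

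### B.4 Choosing the parameters

**Convex case.** Take

$$\lambda_0=\frac\epsilon{B^2},\qquad a_i^2=\frac{B^2e^{-S_i}}{2n_i(t_i^*)^2}.$$

Then $\lambda_0a_i^2t_i^*\le\epsilon/n_i$, as (13) requires. The bound $e^{-S_i}/n_i\le2(e^{-S_i}-e^{-S_i-1/n_i})$ telescopes to give $\|x^*\|\le B$. By (13), (14) and $n_{i-1}\le n_i$, there is a universal $C_1\ge1$ such that the loss is $H$-smooth whenever

$$p_i\ge C_1^{S_i+1}n_i^2\,\bar\epsilon\quad\text{for all } i. \tag{16}$$

Let $J=\lceil\log_2(1/\bar\epsilon)\rceil$, and fix an integer $b$ with $2^b\ge2C_1^2$. For $1\le j\le J/b$, put

$$n^{(j)}=\lceil\rho(2^{bj-J})\rceil-1 .$$

These numbers are nonincreasing in $j$. Keep those that are at least $n_*$. Counting from the end of the chain, stage $j$ consists of $n^{(j)}$ links of level $n^{(j)}$.

A link in stage $j$ has $S_i<j$, and $C_1^{j+1}\bar\epsilon\le2^{bj-J}$. So (11) gives (16). By (3),

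$$\mathcal R(\bar\epsilon)\le b\,2^{b/2}\Big(1+\sum_{1\le j\le J/b}\rho(2^{bj-J})\Big).$$

Therefore

$$N\ge\sum_{1\le j\le J/b}\big(\rho(2^{bj-J})-n_*\big)\ge c\,\mathcal R(\bar\epsilon)-C\log(1/\bar\epsilon).$$

**Strongly convex case.** Give all links the same level $n$ and take $\lambda_0=2\lambda$. Define $a_i^2=c_{i+1}/(n\lambda_0t_i^*)$ together with the backward recursion (12). Then (14) is at most $C_2\lambda n^2/\min_ip_i$ for a universal $C_2\ge1$.

Choose $n=\lceil\rho(C_2\lambda/H)\rceil-1$. By (11), the loss is $H$-smooth. By (3) and the hypothesis on $\rho$, we have $n\ge n_*$ and $n\ge c\rho(\lambda/H)$. Finally,

$$F(0)-F^*\le c_0t_0^*\le\epsilon\,e^{C(N/n+1)},$$

which is at most $\Delta$ for some $N\ge cn\log(\Delta/\epsilon)$.

In both cases the hypothesis of the theorem gives $Rk\le N$. By Lemma 4, the error averaged over $u$ exceeds $\epsilon$, so it does for some fixed $u$.

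### B.5 The sample oracle

Append $\xi\sim\mathcal N(0,s^2I_d)$ to each sample and add $\langle\xi,x\rangle$ to the loss. This preserves convexity, smoothness and every $F_m$.

For the original loss, the deviation $Y=\nabla f(x;z)-\nabla F_m(x)$ has mean zero. Only the Lipschitz link terms depend on $z$, so $\|Y\|\le\Gamma$ for some $\Gamma$ independent of $K$ and $d_0$. Let $Y'$ be an independent copy of $Y$. For $s\ge\Gamma$, the $\chi^2$-divergence of one oracle answer from $\mathcal N(\nabla F_m(x),s^2I_d)$ is

$$\mathbb E\,e^{\langle Y,Y'\rangle/s^2}-1\le\Gamma^4/s^4,$$

because $e^y\le1+y+y^2$ for $|y|\le1$.

Take $s^4=8MKR\,\Gamma^4$. The KL divergence is at most the $\chi^2$-divergence. By the chain rule and Pinsker's inequality, the whole run is within total variation $1/4$ of a run that uses the exact oracle and adds the Gaussian noise itself. Lemma 4 applies to that run.

So the error is at least $3\epsilon$ with probability at least $1/2$, and its expectation exceeds $\epsilon$. The variance is at most $ds^2+\Gamma^2=O(\sqrt K\log2K)$. ∎

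## C Proof of Corollaries 1 and 2

**Corollary 1.** Combine Theorem 2 with Theorem 1 at $q=1/M$. For two equally represented populations, use $k\le2$ and $\mathcal R_{1/2}=\mathcal R$.

**Corollary 2.** By dominated convergence, $\delta(\gamma)$ decreases to $\delta_\infty=\min_m\mathcal D(\ell_m=0)$. This limit is positive exactly when every machine has a blind spot.

- If $\delta_\infty>0$, then $\rho(v)\ge\sqrt{\delta_\infty/v}$, so $\mathcal R(\bar\epsilon)=\Theta(\bar\epsilon^{-1/2})$.
- If $\delta_\infty=0$, then for each $a>0$ we have $\delta(a/\sqrt v)\le a^2$ for all small $v$. So $\rho(v)=o(v^{-1/2})$, and $\mathcal R(\bar\epsilon)=o(\bar\epsilon^{-1/2})$.

Corollary 1 finishes both cases. ∎

**Table 2.** Direct evaluation of (1) gives $\delta$ in the first, second and fourth rows. In these rows $\rho(v)$ is of order $v^{-1/2}$, $v^{-1/3}$ and $\min\{\alpha^{-1},v^{-1/2}\}$, respectively.

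For the Gaussians, the log-likelihood ratio $X=\log(d\mathcal D^2/d\mathcal D^1)$ has law $\mathcal N(s^2/2,s^2)$ under $\mathcal D^2$, and

$$\delta(\gamma)=\tfrac12\,\mathbb E_{\mathcal D^2}\big[1-(2\gamma-1)e^{-X}\big]_+ .$$

This lies between $\frac14\Pr(X\ge\log4\gamma)$ and $\frac12\Pr(X\ge\log\gamma)$. The stated estimate for $\delta$ follows, and with it $\log\rho(v)=(1+o(1))s\sqrt{2\log(1/v)}$. In every row, summing as in (2) and applying Corollary 1 gives the last column.
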